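# The Robust Value of a Marginal Reputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient long-run player acts on private signals. Her short-run opponents observe her past actions perfectly but never see her signals. For every finite stage game, and every prior over one rational type and countably many stationary commitment types, we show that her limit equilibrium payoffs lie between two envelopes, one quasiconvex and one quasiconcave. Both are computed from a one-shot game in which she is bound only to a marginal distribution over actions. In regular games the two bounds, truncated by two constants that do not depend on the prior, are approached by exact Nash equilibria after an arbitrarily small perturbation of the commitment types. Regularity is generic when signals are exogenous. Neither result assumes supermodularity, the confound-defeating property, or distinguishable commitment types. One consequence is that a confound-defeating type with any positive salience secures its entire commitment payoff.

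**Keywords.** Reputation, repeated games, partial identification, optimal transport, quasiconcave envelope, deterrence, credible persuasion.

**JEL Codes.** C73, D83

## 1 Introduction

This paper asks what a reputation is worth when the audience sees what a player did but not what she knew. A state's rivals see how often it has fought, but not whether it was provoked. An expert's clients see her recommendations, but not the evidence behind them. Such a player can convince her audience of the frequency of her actions. Her payoff, however, depends on what the audience believes about the rule behind that frequency.

Luo and Wolitzky (2025; henceforth LW) showed that she can sometimes do as well as if the rule were observed. They give two conditions. The rule must be *confound-defeating*, meaning that it is her uniquely best way to generate its marginal over actions. It must also be statistically distinguishable from the other commitment types. If the second condition fails, they obtain a weighted average of the commitment payoff and the bound of Fudenberg and Levine (1992), with a weight they call *salience*. These are sufficient conditions. They leave open what reputation delivers in a general game, under a general prior.

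Our answer uses a static object. A *pooling profile* at a belief over types is a stage-game profile with three properties: all types in the support of the belief generate the same marginal, the rational type optimizes subject to that marginal, and the short-run players best respond to the average strategy. Let $\underline Q(\mu)$ be the lowest $x$ such that the prior $\mu$ can be split into beliefs that each have a pooling profile paying at most $x$. Let $\overline Q(\mu)$ be the highest $x$ such that $\mu$ can be split into beliefs that each either have a pooling profile paying at least $x$ or exclude the rational type.

We work in LW's model with perfectly observed actions and a public randomization device. Theorem 1 says that, in every game and under every prior, a patient player's equilibrium payoffs lie in $[\underline Q(\mu),\overline Q(\mu)]$ in the limit. This remains true under *small perturbations*. These may shift a little prior probability, including to arbitrary new commitment types, and may let the original types depart from their rules in a small discounted fraction of periods.

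Theorem 2 is the converse. In regular games, the lowest and highest limit equilibrium payoffs under small perturbations are exactly
$$\max\{\underline Q(\mu),\underline f\}\qquad\text{and}\qquad\min\{\overline Q(\mu),\overline f\}.$$
The constants $\underline f$ and $\overline f$ depend only on the stage game. The first lies between the minmax payoff and the worst static Nash payoff, and the second is at least the Stackelberg payoff. With exogenous signals, almost every game is regular and $\overline f$ does not bind. Payoffs are not perturbed, and all strategic players optimize exactly. We do not claim that the bounds are always attained without a perturbation.

The characterization has three consequences. First, a confound-defeating type with any positive salience secures its full commitment payoff. In a deterrence game with one confounding type, the guarantee jumps from the minmax payoff to at least the pure Stackelberg payoff at an explicit threshold prior. Second, with one commitment type in a regular game, we obtain a necessary and sufficient condition for robustly securing a commitment payoff above the worst static Nash payoff. We also solve the case of LW's trust game that their results do not cover, where the value of reputation can lie strictly between the minmax and Stackelberg payoffs. Third, as commitment becomes rare, the upper bound converges to the best payoff from committing to a marginal only.

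The proofs rest on the dual of LW's optimal transport problem. Continuation values must act as prices on actions, and the prices of actions that are used are bounded. Actions can therefore move beliefs a great deal while barely moving the rational player's continuation value, which is what happens in cheap talk. For the converse, we build exact equilibria around a pooling profile. The difficulty is that a long run of expensive actions exhausts the continuation value available to pay for them. We add a rare type whose likelihood grows along every such run, so that the audience's beliefs have changed by the time this happens.

**Related Literature.** The closest paper is LW, whose results we cite by their numbers in the November 2024 arXiv version. With observed actions, our Corollary 1 contains their Theorem 1 and strengthens their Theorem 2 whenever salience is positive. LW also allow noisy signals of actions, which we do not. Both papers build on Fudenberg and Levine (1989, 1992) and on the entropy bound of Gossner (2011). Pei (2020a,b) studies persistent payoff-relevant states and obtains threshold conditions on the prior, using deviations that keep posteriors in a favorable region. That idea is a precursor of our salience result. Li and Pei (2021) characterize action frequencies under perfect monitoring.

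The alternation between belief changes and payoff lotteries in our proof is the bi-martingale structure of Hart (1985) and Aumann and Hart (2003). Cripps and Thomas (2003) and Pęski (2014) study discounted incomplete-information games between long-run players. The quasiconcave envelope, and the device of moving posteriors toward the prior until payoffs are equal, come from Lipnowski and Ravid's (2020) analysis of cheap talk; see also Lipnowski, Ravid, and Shishkin (2022). Our promise-keeping construction descends from Fudenberg, Kreps, and Maskin (1990). Kuvalekar, Lipnowski, and Ramos (2022) treat continuation values as message prices in repeated communication. Judging a prediction by its survival in nearby games follows Fudenberg, Kreps, and Levine (1988).

In a communication game, a pooling profile at the belief that the sender is surely rational is a credible, receiver-incentive-compatible profile in the sense of Lin and Liu (2024), except that we let the receiver mix. Jain (2026) obtains such payoffs as uniform equilibrium payoffs of repeated cheap talk without commitment types.

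**Organization.** Section 2 gives two examples and Section 3 the model. Section 4 states the main results, which are proved in Sections 5 and 6. Section 7 contains applications and Section 8 discusses limitations.

## 2 Motivating Examples

Both stage games are taken from LW. The propositions are proved in Section 7.

### 2.1 Deterrence with a Confounding Type

A short-run player cooperates ($C$) or defects ($D$). The long-run player privately sees a signal, $c$ or $d$, which is correct with probability $p\in(1/2,1)$. She then accommodates or fights. Payoffs are as follows.

| | Short-run, $C$ | Short-run, $D$ | Long-run, $c$ | Long-run, $d$ |
|---|---|---|---|---|
| Accommodate | $1$ | $1+g$ | $1$ | $b_d$ |
| Fight | $-l$ | $0$ | $b_c$ | $0$ |

Here $g,l,b_c,b_d>0$ and $b_c+b_d<1$, so her payoff is strictly supermodular. There are two commitment types. Type $\omega^*$ fights exactly after $d$. Type $\omega'$ fights with probability $p$ after either signal. The two look alike whenever the short-run players defect.

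Against $\omega^*$, cooperating gains $\Delta^*=p-(1-p)(1+g+l)$ over defecting. Against $\omega'$, it loses $\Delta'=pl+(1-p)g$. Assume that $\Delta^*>0$ and that the commitment payoff $p$ exceeds the minmax payoff $1-p+pb_d$.

**Proposition 1.** *If $\mu(\omega^*)\Delta^*>\mu(\omega')\Delta'$, every limit of Nash equilibrium payoffs as $\delta\to1$ is at least $p$. Otherwise the minmax payoff is a Nash equilibrium payoff for every $\delta$.*

LW's bound is $\beta p+(1-\beta)(1-p)$, where the salience $\beta$ starts from zero at this same threshold and approaches one only as $\omega'$ disappears. Proposition 1 shows that the whole gain arrives as soon as the threshold is crossed.

### 2.2 Trust without Supermodularity

The state is good or bad with equal probability. The long-run player sees it and chooses high or low effort. Simultaneously, a short-run player decides whether to trust. Trusting pays him $2$ if the state is good and effort is high, and $-1$ otherwise. Not trusting pays $0$.

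The long-run player receives $2$ if trusted, less any cost of effort. High effort costs $1$ in the good state. In the bad state it costs $1+c_T$ if she is trusted and $1+c_N$ if not, where $c_T,c_N>-1$ are nonzero. The only commitment type exerts high effort exactly in the good state. Its commitment payoff is $3/2$, and the minmax payoff is $0$.

Let $\underline U$ be the lowest limit equilibrium payoff under small perturbations, defined in Section 3.3.

**Proposition 2.** *Suppose the rational type has probability greater than $1/3$.*

1. *If $c_T,c_N>0$, then $\underline U=3/2$.*
2. *If $c_N<0$, then $\underline U=0$.*
3. *If $c_T<0<c_N$, then $\underline U=\max\left\{0,\ \dfrac{2c_N}{c_N-c_T}-\dfrac12\right\}$.*

LW note that their results do not apply when $c_T$ and $c_N$ have opposite signs. In case (3), a player who is fully trusted would secretly move her effort to the bad state. Reputation guarantees her trust up to the probability at which this temptation begins.

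## 3 Model

### 3.1 The Stage Game

Player 1 is long-lived. Players 0 and 2 are short-lived. All action and signal sets are finite.

Player 0 chooses $a_0\in A_0$. This generates a signal $\theta\in\Theta$ with full-support distribution $\rho(\cdot|a_0)$, which only player 1 sees. Players 1 and 2 then simultaneously choose $a\in A$ and $a_2\in A_2$, where $|A|\ge2$. Payoffs are $u_0(a_0,a)$, $u(\theta,a,a_2)$, and $u_2(\theta,a,a_2)$. Outside the examples we normalize $u$ to take values in $[0,1]$. Signals are *exogenous* if $|A_0|=1$. Communication games are included by letting $a_2$ map messages to responses.

Write $\alpha=(\alpha_0,\alpha_2)$ for the short-run players' mixed actions and $S=\Delta(A)^\Theta$ for player 1's stage strategies. Let $u(\alpha,s)$ be her expected payoff and $\phi(\alpha,s)\in\Delta(A)$ her *marginal* over actions. Unsubscripted norms are sup norms.

Let $B(s)$ be the set of $\alpha$ such that $\alpha_0$ best responds to $s$ and $\alpha_2$ best responds to $(\alpha_0,s)$. The correspondence $B$ has a closed graph, and $\{s:\alpha\in B(s)\}$ is convex for each $\alpha$. The commitment payoff of $s$ is $V(s)=\min_{\alpha\in B(s)}u(\alpha,s)$, and the Stackelberg payoff is $\sup_sV(s)$. Let $v^N$ be player 1's lowest static Nash payoff.

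Define
$$\Pi(\alpha,\phi)=\{s:\phi(\alpha,s)=\phi\},\qquad W(\alpha,\phi)=\max_{s\in\Pi(\alpha,\phi)}u(\alpha,s).$$
This is LW's optimal transport problem. Because $\rho$ has full support, a small error in the marginal can be corrected by a proportionally small change in $s$. Hence $\Pi$ is Hausdorff continuous and $W$ is continuous. We say $s$ is *optimal for its marginal* against $\alpha$ if $u(\alpha,s)=W(\alpha,\phi(\alpha,s))$.

**Lemma 1.** *A strategy $s$ is optimal for its marginal against $\alpha$ if and only if some $\psi\in\mathbb R^A$ satisfies*
$$u(\alpha,s')\le\phi(\alpha,s')\cdot\psi\ \text{ for all }s'\in S,\text{ with equality at }s'=s.\tag{1}$$
*Any such $\psi$ is nonnegative and is at most $2$ on the support of $\phi(\alpha,s)$. The truncation $\min\{\psi,2\}$ also satisfies (1).*

*Proof.* The equivalence is linear programming duality, with a constant added to the multipliers. Constant strategies $s'$ show that $\psi\ge0$.

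Condition (1) says that $\max_a[u(\theta,a,\alpha_2)-\psi(a)]$ has mean zero over $\theta$ and that each $s(\theta)$ is supported on maximizers. The equality in (1) gives $\min_a\psi(a)\le1$, so each maximum is at least $-1$. An action with $\psi(a)>2$ is therefore never a maximizer, and lowering its price to $2$ changes no maximum. ∎

A *price vector* for $(\alpha,s)$ is a $\psi\in[0,2]^A$ that satisfies (1).

### 3.2 The Repeated Game

Player 1 maximizes her normalized discounted payoff, with discount factor $\delta$. Each period begins with a public uniform draw. The public history $h_t$ consists of player 1's past actions and the draws through period $t$. Short-run players see only $h_t$. As in LW, it is without loss to let player 1's stage strategy depend only on $h_t$.

Her type belongs to a countable set $\Omega$ and has full-support prior $\mu$. Type $R$ is rational. Every other type $\omega$ plays a fixed rule $s_\omega\in S$ in each period. We write $1_R$ for the point mass on $R$. Equilibrium means Nash equilibrium, and its payoff is that of type $R$.

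### 3.3 Perturbations

A *perturbed game* has weights $m\in\mathbb R_+^\Omega$ with total $|m|\le1$. Type $\omega$ has probability $m(\omega)$, and the remaining probability goes to finitely many extra types. Every type other than $R$ is committed to some strategy $\sigma_\omega$, which may depend arbitrarily on the public history.

Let $q_t(\omega)$ be the posterior in period $t$. The *slippage* of an equilibrium is
$$\mathbb E\Big[(1-\delta)\sum_t\delta^t\sum_{\omega\in\Omega\setminus\{R\}}q_t(\omega)\,\|\sigma_\omega(h_t)-s_\omega\|\Big],$$
where the expectation is over all types under equilibrium play. Slippage is at most $|m|$.

Let $\mathcal E_\delta(m,\varepsilon)$ be the set of payoffs of equilibria with slippage at most $\varepsilon$, over all perturbed games with weights $m$. If $m(R)=0$, we count as a payoff every number weakly above the rational type's best-response value. The reason is that such games arise only after histories that she must be deterred from reaching.

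The *robust lower value* is
$$\underline U(\mu)=\lim_{\varepsilon\downarrow0}\ \liminf_{\delta\to1}\ \inf\bigcup_{\|m-\mu\|_1\le\varepsilon}\mathcal E_\delta(m,\varepsilon).$$
The *robust upper value* $\overline U(\mu)$ is defined in the same way with $\limsup$ and $\sup$. Every limit equilibrium payoff of the unperturbed game lies between them.

Two constants describe what can happen under any commitment types whatsoever:
$$\underline f=\inf_{r\in(0,1)}\liminf_{\delta\to1}\inf\mathcal E_\delta(r1_R,0),\qquad\overline f=\sup_{r\in(0,1)}\limsup_{\delta\to1}\sup\mathcal E_\delta(r1_R,0).$$
Player 1 can always best respond myopically, and an extra type can copy a static Nash strategy. Hence
$$\min_\alpha\max_su(\alpha,s)\le\underline f\le v^N.$$
In both examples, $\underline f$ is therefore the minmax payoff.

**Lemma 2.**

1. *For each $q\in\Delta(\Omega)$, the set $\mathcal E_\delta(q,0)$ contains a number in $[0,1]$.*
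2. *Each $\mathcal E_\delta(m,\varepsilon)$ is an interval.*
3. *If $m'\le m$, then $\mathcal E_\delta(m,\varepsilon)\subset\mathcal E_\delta(m',\varepsilon)$.*
4. *If $m(R)\le r$, then $\mathcal E_\delta(r1_R,0)\subset\mathcal E_\delta(m,|m|)$.*

*Proof.* Part (1) is existence of equilibrium, obtained as a limit of equilibria of finite truncations (Fudenberg and Levine, 1983).

For the other parts, fix the short-run strategies. Any collection of committed types can be *merged* into one type that plays their posterior-weighted average strategy at each history. Merging changes neither the law of public histories nor the short-run players' forecasts.

For (2), let the first public draw select between two equilibria, together with their commitment strategies. For (3), give the removed weight of each type, including $R$, to an extra type that copies it, and merge the extra types. For (4), use (3) to reduce $r$ to $m(R)$, merge the extra types, and let every non-rational type play the merged strategy. ∎

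## 4 The Payoff Characterization

### 4.1 Pooling Profiles

**Definition 1.** A pair $(\alpha,s)$ is a *pooling profile* at $q\in\Delta(\Omega)$ if

1. $\phi(\alpha,s_\omega)=\phi(\alpha,s)$ for every commitment type $\omega$ with $q(\omega)>0$;
2. $s$ is optimal for its marginal against $\alpha$; and
3. $\alpha\in B(\bar s)$, where $\bar s=q(R)s+\sum_{\omega\ne R}q(\omega)s_\omega$.

Its payoff is $u(\alpha,s)$. A pooling profile at $1_R$ is called *credible*.

Let $\underline v(q)$ and $\overline v(q)$ be the lowest and highest pooling payoffs at $q$. If there is no pooling profile, set them to $+\infty$ and $-\infty$. As an exception, set $\overline v(q)=+\infty$ whenever $q(R)=0$. Writing $\overline{\mathrm{co}}$ for the closed convex hull in $\ell^1$, define
$$\underline Q(\mu)=\inf\big\{x:\mu\in\overline{\mathrm{co}}\{q:\underline v(q)\le x\}\big\},\qquad\overline Q(\mu)=\sup\big\{x:\mu\in\overline{\mathrm{co}}\{q:\overline v(q)\ge x\}\big\}.$$
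These are the closed quasiconvex envelope of $\underline v$ and the closed quasiconcave envelope of $\overline v$.

### 4.2 Regularity

The converse requires that the short-run players' response not rest on a knife edge.

**Definition 2.** A pooling profile $(\alpha,s)$ is *regular* if, whenever sufficiently small constants are added to the payoffs of the short-run players' individual actions, $\alpha$ is still a best response to some strategy in $\Pi(\alpha,\phi(\alpha,s))$. Let $\underline Q^\circ$ and $\overline Q^\circ$ be the envelopes computed from regular pooling profiles only, with the same conventions. The game is *regular* if $\underline Q^\circ(\mu)=\underline Q(\mu)$ and $\overline Q^\circ(\mu)=\overline Q(\mu)$.

The strategy in Definition 2 may vary with the constants. A profile in which $\alpha$ is a strict best response is regular. So is a mixed profile whose indifferences can be restored without changing the marginal, provided unused actions are strictly worse.

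### 4.3 Main Results

**Theorem 1.** *For every stage game and prior in the model of Section 3,*
$$\underline Q(\mu)\le\underline U(\mu)\le\overline U(\mu)\le\overline Q(\mu).$$
*In particular, every limit as $\delta\to1$ of Nash equilibrium payoffs of the unperturbed game lies in $[\underline Q(\mu),\overline Q(\mu)]$.*

**Theorem 2.** *If the game is regular, then*
$$\underline U(\mu)=\max\{\underline Q(\mu),\underline f\}\qquad\text{and}\qquad\overline U(\mu)=\min\{\overline Q(\mu),\overline f\}.$$
*In any game,*
$$\max\{\underline Q,\underline f\}\le\underline U\le\max\{\underline Q^\circ,\underline f\}\qquad\text{and}\qquad\min\{\overline Q^\circ,\overline f\}\le\overline U\le\min\{\overline Q,\overline f\}.$$

The next result is proved in the Appendix.

**Proposition 3.** *In every game, $\overline f$ is at least the Stackelberg payoff. If signals are exogenous, then for any fixed $\rho$, $u$, commitment rules, and $\mu$, and for Lebesgue-almost every $u_2$, the game is regular and $\overline f\ge\overline Q(\mu)$.*

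## 5 Proof of the Bounds

We prove Theorem 1. Take a sequence of perturbed games and equilibria, indexed by $n$, with $\delta\to1$, $m\to\mu$ in $\ell^1$, slippage tending to zero, and payoffs $v_n\to v$. Both $\underline U(\mu)$ and $\overline U(\mu)$ are limits of this kind. Fix $\eta\in(0,1/3)$. It suffices to prove

- **(L)** $\mu\in\overline{\mathrm{co}}\{q:\underline v(q)\le v+3\eta\}$, and
- **(U)** $\mu\in\overline{\mathrm{co}}\{q:\overline v(q)\ge v-3\eta\}$.

We usually suppress $n$. Let $\mathbb P$ be the law of public histories, averaged over types. Let $\alpha_t$ be the short-run profile, $\bar s_t$ the posterior-average strategy of player 1, and $\bar\phi_t=\phi(\alpha_t,\bar s_t)$. Statements about histories hold almost surely.

*Step 1: Continuation Values Are Prices.* Let $V_t$ and $\hat V_t$ be the rational type's best-response values just before and just after the period-$t$ draw. They are defined whether or not she reaches the history in equilibrium. Let $s_t$ attain the maximum in
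$$\hat V_t=\max_s\Big\{(1-\delta)u(\alpha_t,s)+\delta\sum_a\phi(\alpha_t,s)(a)V_{t+1}(h_t,a)\Big\}.$$
When $q_t(R)>0$, take $s_t$ to be her equilibrium stage strategy.

The vector with entries $(\hat V_t-\delta V_{t+1}(h_t,a))/(1-\delta)$ satisfies (1) for $(\alpha_t,s_t)$. Let $\psi_t$ be its truncation at $2$, and define
$$X_t=(1-\delta)\sum_{k<t}\delta^k\psi_k(a_k)+\delta^tV_t.$$
Define $\hat X_t$ in the same way with $\hat V_t$. Both lie in $[0,2]$, and $X_0=v_n$. The mean of $\hat X_t$ over the period-$t$ draw is $X_t$. By Lemma 1,
$$X_{t+1}\le\hat X_t,\quad\text{with equality if }q_{t+1}(R)>0.\tag{2}$$

*Step 2: Reweighting the Public Draws.* For (L), put $Y_t=v_n+\eta-X_t$. For (U), put $Y_t=X_t-v_n+\eta$. Define $\hat Y_t$ correspondingly. In both cases $Y_0=\eta$ and $\hat Y_t\le3$.

Construct a law $\tilde{\mathbb P}$ by giving the period-$t$ draw a density proportional to $\max\{\hat Y_t,0\}$. Actions are still drawn from $\bar\phi_t$. In case (U), stop reweighting once $q_t(R)=0$.

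By (2), $Y_{t+1}\ge\hat Y_t>0$ for as long as reweighting continues, so the construction is well defined. The period-$t$ density is at most $\hat Y_t/Y_t$. The product of these ratios telescopes to at most $3/\eta$. Thus
$$\tilde{\mathbb P}\le(3/\eta)\,\mathbb P.\tag{3}$$
Draws do not move posteriors, so $q_t$ is still a martingale under $\tilde{\mathbb P}$.

Let $X_\infty=(1-\delta)\sum_t\delta^t\psi_t(a_t)$. In case (L), $X_\infty\le v_n+\eta$ holds $\tilde{\mathbb P}$-almost surely. In case (U), $X_\infty\ge v_n-\eta$ holds $\tilde{\mathbb P}$-almost surely on the event that $q_t(R)>0$ for all $t$.

*Step 3: Finding a Pooling Period.* Let $\sigma_R$ denote the rational type's strategy, and set
$$d_t=\sum_{\omega\in\Omega}q_t(\omega)\|\phi(\alpha_t,\sigma_\omega(h_t))-\bar\phi_t\|+\sum_{\omega\in\Omega\setminus\{R\}}q_t(\omega)\|\sigma_\omega(h_t)-s_\omega\|.$$
The law of histories under type $\omega$ has density at most $1/m(\omega)$ with respect to $\mathbb P$. By the chain rule, the expected sum under $\omega$ of the relative entropies of its marginals from $\bar\phi_t$ is at most $\log(1/m(\omega))$ (Gossner, 2011). Pinsker's and Jensen's inequalities then bound the expected discounted average of the first sum in $d_t$ by
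$$\sum_\omega m(\omega)\min\Big\{1,\sqrt{(1-\delta)\log(1/m(\omega))}\Big\}.$$
This tends to zero because $m\to\mu$ in $\ell^1$. The expected discounted average of the second sum is the slippage.

We can therefore choose $\gamma_n\to0$ so that the normalized discounted weight of periods with $d_t>\gamma_n$ tends to zero in $\mathbb P$-probability. In addition,
$$X_\infty-(1-\delta)\sum_t\delta^t\bar\phi_t\cdot\psi_t$$
is a sum of martingale differences with variance at most $1-\delta$, so it also tends to zero in $\mathbb P$-probability. By (3), both convergences hold under $\tilde{\mathbb P}$.

Consider case (L). With $\tilde{\mathbb P}$-probability tending to one, the discounted average of $\bar\phi_t\cdot\psi_t$ is at most $v+2\eta$. Its terms lie in $[0,2]$, so the periods with $\bar\phi_t\cdot\psi_t\le v+3\eta$ then have weight at least $\eta/3$. Let $\tau$ be the first period in which
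$$d_t\le\gamma_n\quad\text{and}\quad\bar\phi_t\cdot\psi_t\le v+3\eta.$$
It follows that $\tilde{\mathbb P}(\tau<\infty)\to1$.

In case (U), let $\tau$ be the first period in which either $q_t(R)=0$, or $d_t\le\gamma_n$ and $\bar\phi_t\cdot\psi_t\ge v-3\eta$. The same argument gives $\tilde{\mathbb P}(\tau<\infty)\to1$.

In both cases, optional stopping gives $\tilde{\mathbb E}[q_\tau(\omega)]=m(\omega)$, where $q_\infty$ denotes the martingale limit.

*Step 4: Passing to the Limit.* Consider the random vector $(q_\tau,\alpha_\tau,s_\tau,\bar s_\tau,\psi_\tau)$, with its last four entries chosen arbitrarily if $\tau=\infty$. It takes values in a compact metric space when $[0,1]^\Omega$ has the product topology. Along a subsequence, its law under $\tilde{\mathbb P}$ converges to that of some $(q,\alpha,s,\bar s,\psi)$.

We have $|q|\le1$ and $\mathbb E[q]=\mu$, so $|q|=1$ almost surely. Closedness gives $\alpha\in B(\bar s)$ and shows that $\psi$ is a price vector for $(\alpha,s)$.

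Now work on the whole probability space in case (L), and on the event $q(R)>0$ in case (U). The bound $d_\tau\le\gamma_n$ has two consequences. Every type with positive weight under $q$ generates the marginal $\phi(\alpha,\bar s)$, where $R$ plays $s$ and each other type $\omega$ plays $s_\omega$. Also, for every finite set $F$ of commitment types,
$$\bar s\ge q(R)s+\sum_{\omega\in F}q(\omega)s_\omega$$
coordinatewise. Since $|q|=1$, the strategy $\bar s$ equals the average in Definition 1.

If $q(R)>0$, then $(\alpha,s)$ is thus a pooling profile at $q$ with payoff $\phi(\alpha,\bar s)\cdot\psi$. If $q(R)=0$ in case (L), replace $s$ by a strategy that is optimal for the marginal $\phi(\alpha,\bar s)$. This gives a pooling profile whose payoff is at most $\phi(\alpha,\bar s)\cdot\psi$, by (1).

Hence $\underline v(q)\le v+3\eta$ almost surely in case (L), and $\overline v(q)\ge v-3\eta$ almost surely in case (U). By the separating hyperplane theorem, the mean $\mu$ lies in the closed convex hull of the corresponding set. ∎

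## 6 Attaining the Bounds

Our constructions assign a bounded *promise* $X$ to each history. In a period in which $(\alpha,s)$ is played, with price vector $\psi$, the promise after action $a$ is the number $X'(a)$ defined by
$$X=(1-\delta)\psi(a)+\delta X'(a).\tag{4}$$
We also use public lotteries that preserve the expected promise. The construction may stop at a history and hand over to an equilibrium whose payoff is the current promise. One public draw can be split into several independent ones, so these operations can share a period.

By (1) and (4), no strategy gives the rational type more than her promise, and the prescribed strategy gives exactly the promise. Only the short-run players' incentives and the hand-overs need to be checked.

### 6.1 Sustaining One Pooling Profile

The following lemma, proved in the Appendix, is the only place where regularity enters the proof of Theorem 2.

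**Lemma 3.** *Let $(\alpha,s)$ be a regular pooling profile at $q$, and let $\nu,\eta\in(0,1)$. There are a full-support marginal $\phi$ and strategies $s'$, $s^f$, and $s'_\omega$ (for each commitment type in the support of $q$), all in $\Pi(\alpha,\phi)$, such that:*

1. *$s'$ is optimal for its marginal, $|u(\alpha,s')-u(\alpha,s)|\le\eta$, and $\|s'_\omega-s_\omega\|\le\eta$;*
2. *$\alpha\in B((1-\nu)\bar s'+\nu s^f)$, where $\bar s'=q(R)s'+\sum_{\omega\ne R}q(\omega)s'_\omega$; and*
3. *for every $\phi'$ near $\phi$, $\alpha$ is a best response to some strategy in $\Pi(\alpha,\phi')$.*

**Lemma 4.** *Let $(\alpha,s)$ be a regular pooling profile at $q$. Let $\varepsilon,r\in(0,1)$ and $u(\alpha,s)\le z<x$. The following holds for all $\delta$ close enough to $1$: if $\mathcal E_\delta(r1_R,0)$ contains a number at most $z$, then $\mathcal E_\delta((1-\varepsilon)q,\varepsilon)$ contains a number at most $x$. The same statement holds with $u(\alpha,s)\ge z>x$ and "at least" in place of "at most."*

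*Proof.* Take $e\in\mathcal E_\delta(q,0)\cap[0,1]$. If $e\le x$, we are done by Lemma 2(3). Suppose $e>x$. We construct an equilibrium with payoff exactly $x$.

*Step 1: Types.* Let $b=(z+x)/2$. Apply Lemma 3 with $\nu=\varepsilon/(2-\varepsilon)$ and $\eta<\min\{\varepsilon,b-z\}$. Let $\psi$ be a price vector for $(\alpha,s')$, and put $w=\phi\cdot\psi=u(\alpha,s')<b$.

The original types have weights $(1-\varepsilon)q$. Add two extra types, each with probability $\varepsilon/2$. One plays $s^f$. We call the other the *drifter*.

Play begins in a pooling phase. In it, the short-run players play $\alpha$, the rational type plays $s'$, and each commitment type $\omega$ plays $s'_\omega$.

*Step 2: Promises.* The initial promise is $x$. Let $a^\circ$ minimize $\psi$, and put
$$X^\circ=(1-\delta)\psi(a^\circ)+\delta e.$$
Then $X^\circ<e$, and $X^\circ\ge\delta x>b$ for large $\delta$. Suppose a period starts with promise $X\in[b,e]$.

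- If $X<X^\circ$, the period is *ordinary*, and the promise is updated by (4).
- If $X\ge X^\circ$, a lottery with mean $X$ selects $e$ or $X^\circ$. Outcome $e$ ends the phase. Outcome $X^\circ$ leads to a *top* period, in which (4) is applied to $X^\circ$.

The new promise never exceeds $e$. If it is below $b$, the phase ends in a *breach*. Action $a^\circ$ in a top period leads to the promise $e$, so the phase then ends without a breach.

*Step 3: The Drifter.* Fix a small $\kappa>0$, independent of $\delta$, with $4\kappa\le\min\{1,b-w\}$. In ordinary periods the drifter takes action $a$ with probability
$$\phi(a)\big(1+\kappa(\psi(a)-w)\big).$$
In top periods it takes each $a\ne a^\circ$ with probability $e^{2\kappa}\phi(a)$, where $e^{2\kappa}=\exp(2\kappa)$. It takes $a^\circ$ with the remaining probability.

By Lemma 3(3), for small $\kappa$ the drifter can generate these marginals with strategies to which $\alpha$ is a best response. All other types have marginal $\phi$, so their relative probabilities never change. By Lemma 3(2), $\alpha$ is a best response to their average strategy. By convexity, $\alpha$ is a best response throughout the phase. The posterior on $\Omega$ is always $cq$ for some $c\in(0,1]$.

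*Step 4: Every Breach Makes the Drifter Nearly Certain.* Let $\Lambda$ be the accumulated log-likelihood ratio of the drifter against the other types. We claim that
$$\Lambda+\frac{\kappa\delta}{1-\delta}X,$$
evaluated at the start of each period, never decreases along a path that ends in a breach.

In an ordinary period, $\Lambda$ increases by at least $\kappa(\psi(a)-w)-4\kappa^2$. This uses $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By (4), the second term changes by $\kappa(X-\psi(a))$. The total change is at least $\kappa(X-w-4\kappa)\ge0$.

In a top period on such a path, the action is not $a^\circ$, so $\Lambda$ increases by $2\kappa$. The promise starts no higher than $e$ and ends no lower than $e-2(1-\delta)/\delta$. The second term therefore falls by at most $2\kappa$. This proves the claim.

At every breach, then,
$$\Lambda\ge\frac{\kappa\delta(x-b)}{1-\delta}.$$
For large $\delta$, this gives $c\le\min\{r,\varepsilon\}$ at every breach, however late it occurs.

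*Step 5: Handing Over.* If the phase ends with promise $e$, then $e\in\mathcal E_\delta(cq,0)$ by Lemma 2(3).

At a breach, the promise is at least $b-2(1-\delta)/\delta$, so it lies in $[z,e]$ for large $\delta$. The set $\mathcal E_\delta(cq,\varepsilon)$ contains $e$ by Lemma 2(3), and it contains a number at most $z$ by Lemma 2(4). Being an interval, it contains the promise.

Slippage is at most $\varepsilon$ in each period of the phase and in each continuation equilibrium, hence at most $\varepsilon$ overall. This proves the first statement.

For the second statement, the nontrivial case has $e<x<b<w$, after choosing $\eta<\min\{\varepsilon,z-b\}$. Let $a^\circ$ maximize $\psi$, hold the lottery when $X\le X^\circ$, and declare a breach when the promise exceeds $b$. Give the drifter the ordinary-period marginal $\phi(a)(1-\kappa(\psi(a)-w))$, with $4\kappa\le\min\{1,w-b\}$. The same calculations show that $\Lambda-\kappa\delta X/(1-\delta)$ never decreases on a path to a breach, and Step 5 applies with the inequalities reversed. ∎

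### 6.2 Splitting the Prior

*Proof of Theorem 2.* Any $m$ close to $\mu$ satisfies $m\ge\tfrac12\mu(R)1_R$. Lemma 2(3) then gives $\underline U\ge\underline f$ and $\overline U\le\overline f$, since slippage is zero when no original commitment type has positive weight. Given Theorem 1, it remains to prove the two inequalities involving $\underline Q^\circ$ and $\overline Q^\circ$.

Fix $z>\max\{\underline Q^\circ(\mu),\underline f\}$ and $\varepsilon=1/N<\mu(R)/3$, with $N$ an integer. Put $x=z+\varepsilon$. There is a finite convex combination $\hat\mu=\sum_{i=1}^k\pi_iq_i$, with positive weights, such that $\|\hat\mu-\mu\|_1\le\varepsilon$ and each $q_i$ has a regular pooling profile paying at most $z$.

By the definition of $\underline f$ and Lemma 4, there is a sequence of discount factors tending to $1$ along which every $\mathcal E_\delta((1-\varepsilon)q_i,\varepsilon)$ contains a number at most $x$. Fix a large $\delta$ in this sequence. We find $m$ with $\|m-\mu\|_1\le3\varepsilon$ such that $\mathcal E_\delta(m,2\varepsilon)$ contains a number at most $x+\varepsilon$. If $\mathcal E_\delta(\hat\mu,0)$ contains such a number, we are done. Suppose it does not.

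*Step 1: Equalizing Payoffs.* Define
$$q_{ij}=\hat\mu+\tfrac jN(q_i-\hat\mu),\qquad m_{ij}=(1-\varepsilon)\min\{q_{i,j-1},q_{ij}\},\qquad I_{ij}=\mathcal E_\delta(m_{ij},\varepsilon),$$
where $0\le j\le N$ in the first expression, $1\le j\le N$ in the others, and the minimum is coordinatewise.

By Lemma 2, $I_{ij}$ is an interval containing both $\mathcal E_\delta(q_{i,j-1},0)$ and $\mathcal E_\delta(q_{ij},0)$. Consecutive intervals therefore overlap. Moreover, $I_{i1}$ contains a number above $x+\varepsilon$, and $I_{iN}$ contains a number at most $x$. So for each $i$ the intervals $I_{i1},\dots,I_{iN}$ cover $[x,x+\varepsilon]$.

Together these intervals have at most $2kN$ endpoints. Choose an open interval $J\subset[x,x+\varepsilon]$, of length at least $\varepsilon/(2kN+1)$, that contains no endpoint. For each $i$ there is then a $j(i)$ with $J\subset I_{i,j(i)}$. The lower bound on the length of $J$ does not depend on $\delta$.

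Let $\pi'_i$ be probabilities proportional to $\pi_i/j(i)$. Then $\sum_i\pi'_iq_{i,j(i)}=\hat\mu$. Set $m=\sum_i\pi'_im_{i,j(i)}$. We have $m\le\hat\mu$ and $|m|\ge(1-\varepsilon)^2$, so $\|m-\mu\|_1\le3\varepsilon$.

*Step 2: Announcing the Index.* Choose $T$ with $|A|^T\ge k$, and partition the action words $A^T$ into $k$ nonempty sets. Consider the following joint law of types and words. Draw $i$ with probability $\pi'_i$. Draw a word uniformly from the $i$th set. Independently, draw a type according to $m_{i,j(i)}$, with the remaining probability on one extra type.

This law specifies, for each type and each partial word, a distribution of the next action. During the first $T$ periods, each non-rational type plays its distribution regardless of its signal.

The rational type must generate her distribution optimally. Call it $\phi_h$ at partial word $h$, choosing it arbitrarily if her posterior is zero. We need $(\alpha,s)$ such that $s$ is optimal in $\Pi(\alpha,\phi_h)$ and $\alpha$ best responds to the resulting average strategy. Each of these three players' best-response correspondences is nonempty, convex-valued, and closed. Kakutani's theorem provides such a pair. Prescribe it at $h$, with any price vector.

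Start the promise at the midpoint of $J$ and update it by (4). Over $T$ periods it moves by at most $2(\delta^{-T}-1)$, so for large $\delta$ it stays in $J$. After a word in the $i$th set, the posterior on $\Omega$ is $m_{i,j(i)}$. Since $J\subset I_{i,j(i)}$, we can hand over to an equilibrium that delivers the promise.

Slippage is at most $1-\delta^T+\varepsilon\le2\varepsilon$, and the payoff is at most $z+2\varepsilon$. Letting $N\to\infty$ gives $\underline U(\mu)\le z$.

*Step 3: The Upper Value.* Fix $z<\min\{\overline Q^\circ(\mu),\overline f\}$ and put $x=z-\varepsilon$. Now each $q_i$ either has a regular pooling profile paying at least $z$ or has $q_i(R)=0$. In both cases $\mathcal E_\delta((1-\varepsilon)q_i,\varepsilon)$ contains a number at least $x$ along a common sequence $\delta\to1$. This follows from Lemma 4 in the first case and from our convention in the second.

Either $\mathcal E_\delta(\hat\mu,0)$ contains a number at least $x-\varepsilon$, or Steps 1 and 2 apply to the interval $[x-\varepsilon,x]$. Since $m(R)\ge\mu(R)-3\varepsilon>0$, the initial promise is the rational type's actual payoff. Hence $\overline U(\mu)\ge z$. ∎

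## 7 Applications

### 7.1 Any Positive Salience Suffices

Following LW, call $s^*$ *confound-defeating* if it is the unique optimal strategy in $\Pi(\alpha,\phi(\alpha,s^*))$ whenever $\alpha$ is a best response to some strategy in that set.

Let $\omega^*$ be a type that plays $s^*$. Let $\Omega_0$ be the set of commitment types, including $\omega^*$, that generate the same marginal as $s^*$ against some $\alpha\in\bigcup_sB(s)$. Define
$$c^*=\sup\Big\{p(\omega^*):p\in\Delta(\Omega_0),\ B\Big(\sum_\omega p(\omega)s_\omega\Big)\not\subset B(s^*)\Big\},$$
with $c^*=0$ if there is no such $p$.

**Corollary 1.** *If $s^*$ is confound-defeating and $\mu(\omega^*)>c^*\mu(\Omega_0)$, then $\underline U(\mu)\ge V(s^*)$.*

*Proof.* Let $(\alpha,s)$ be a pooling profile at $q$ that pays less than $V(s^*)$. We claim that $q(\omega^*)\le c^*q(\Omega_0)$.

We may assume $q(\omega^*)>0$. Then $q$ is supported on $\Omega_0\cup\{R\}$, and $s=s^*$ because $s^*$ is confound-defeating. The payoff is below $V(s^*)$, so $\alpha\notin B(s^*)$. Moving the weight of $R$ onto $\omega^*$ gives a distribution $p$ as in the definition of $c^*$. Hence
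$$c^*\ge q(\omega^*)+q(R)\ge\frac{q(\omega^*)}{1-q(R)}=\frac{q(\omega^*)}{q(\Omega_0)}.$$
The claimed inequality is linear in $q$, so it holds on the closed convex hull of such beliefs. The prior violates it. Thus $\underline Q(\mu)\ge V(s^*)$, and Theorem 1 applies. ∎

If $s^*$ is not behaviorally confounded, then $c^*=0$, which recovers LW's Theorem 1 for observed actions. In general, every $p(\omega^*)$ in the definition of $c^*$ is a confounding weight in LW's sense. The hypothesis on the prior therefore holds whenever their salience $\beta$ is positive. With observed actions, any positive $\beta$ in their Theorem 2 can thus be replaced by $1$.

*Proof of Proposition 1.* Strict supermodularity makes the rule of $\omega^*$ confound-defeating. Here $\Omega_0=\{\omega^*,\omega'\}$ and $c^*=\Delta'/(\Delta^*+\Delta')$, so the first claim follows from Corollary 1.

For the second, let the short-run players always defect and the rational type always accommodate. The odds of $\omega^*$ against $\omega'$ never change. Defection is optimal against their mixture and against the rational type, so this is an equilibrium. ∎

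### 7.2 Beyond the Confound-Defeating Property

Call the commitment types *distinguishable* if no two generate the same marginal against any $\alpha\in\bigcup_sB(s)$. With exogenous signals, types with equal marginals can be merged without changing the equilibria of the unperturbed game. The next formula then gives a lower bound under every prior.

Let $v_\omega(\lambda)$ be the lowest pooling payoff at the belief with weight $\lambda$ on $R$ and $1-\lambda$ on $\omega$. Define
$$y_\omega(x)=\inf\Big\{\frac{\lambda}{1-\lambda}:\lambda\in[0,1),\ v_\omega(\lambda)\le x\Big\},\qquad\inf\emptyset=\infty.$$
This is the rational probability needed, per unit of type $\omega$, to hold the value of imitating $\omega$ down to $x$.

**Corollary 2.** *If the commitment types are distinguishable, then*
$$\max\{\underline Q(\mu),v^N\}=\inf\Big\{x\ge v^N:\sum_{\omega\ne R}\mu(\omega)y_\omega(x)\le\mu(R)\Big\}.$$
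*In particular, suppose there is one commitment type $\omega$, the game is regular, and $V(s_\omega)>v^N$. Then $\underline U(\mu)\ge V(s_\omega)$ if and only if $v_\omega(\lambda)\ge V(s_\omega)$ for all $\lambda\le\mu(R)$.*

*Proof.* Fix $x\ge v^N$. A belief $q$ with $\underline v(q)\le x$ contains at most one commitment type. It therefore satisfies $\sum_\omega\min\{y_\omega(x),K\}q(\omega)\le q(R)$ for every finite $K$. These inequalities pass to the closed convex hull. Letting $K\to\infty$ shows that the displayed condition is necessary for $\mu$ to lie in that hull.

Conversely, suppose the condition holds. Each $y_\omega(x)$ is then finite and, by closedness, attained. Pair each type $\omega$ with rational probability $\mu(\omega)y_\omega(x)$. Put the remaining rational probability on $1_R$, where the worst static Nash equilibrium is a pooling profile paying at most $x$. This proves the formula. The last statement follows from Theorem 2 and $\underline f\le v^N$. ∎

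The confound-defeating property forces $v_\omega(\lambda)=V(s_\omega)$ for every $\lambda<1$. Corollary 2 shows that only an inequality is needed, and only for posteriors on the rational type no higher than the prior.

*Proof of Proposition 2.* Here $\underline f=v^N=0$. Let $\alpha$ be the probability of trust. At beliefs that include the commitment type, pooling requires high effort with probability $1/2$. The rational type puts that effort in the good state if $\alpha c_T+(1-\alpha)c_N>0$, and in the bad state if the expression is negative. Trust is optimal if and only if a good state with high effort has probability at least $1/3$.

In case (1), the only pooling profile at such beliefs has full trust and pays $3/2$. Trust is a strict best response, so the profile is regular.

In case (2), consider no trust together with effort in the bad state. Since $\mu(R)>1/3$, this is a pooling profile at $\mu$ with a strict short-run best response. Its payoff is negative.

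In case (3), let $\alpha^\circ=c_N/(c_N-c_T)$. A pooling profile with $\alpha<\alpha^\circ$ would make trust strictly optimal, a contradiction. Every pooling profile at such beliefs therefore pays at least $2\alpha^\circ-1/2$. At $\mu$, this payoff is attained by $\alpha=\alpha^\circ$, with the rational type mixing so as to make the short-run player indifferent. The profile is regular, because the probability of a good state with high effort can range over $[0,1/2]$ at the given marginal.

In each case the general inequalities in Theorem 2 give the result. ∎

### 7.3 Rare Commitment and Credible Persuasion

Let $v^C=\overline v(1_R)$ be the best credible payoff. In a communication game this is Lin and Liu's (2024) credible persuasion value for the given message set, with mixed receiver strategies allowed.

**Corollary 3.** *We have $\overline Q(\mu)\ge v^C$. For each $\eta>0$ there is a $\kappa>0$, depending only on $\eta$ and the stage game, such that $\overline Q(\mu)\le v^C+\eta$ whenever $\mu(R)>1-\kappa$.*

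*Proof.* Splitting $\mu$ into point masses gives the first claim. Pooling profiles at beliefs with $q(R)\to1$ accumulate only at credible profiles. So for some $\kappa>0$, the inequality $\overline v(q)\ge v^C+\eta$ implies $q(R)\le1-\kappa$. The latter inequality passes to the closed convex hull. ∎

When commitment is rare, a patient player thus cannot do appreciably better than by committing to a marginal alone. In the patient limit, this removes the separability assumption from LW's upper bound. In the generic games of Proposition 3, $\overline U(\mu)=\overline Q(\mu)\ge v^C$, so the bound is approached under small perturbations.

## 8 Discussion

With observed actions, the robust value of a marginal reputation in a regular game reduces to a static calculation, up to the two constants $\underline f$ and $\overline f$. One finds the equilibria of the game in which the marginal is fixed, and then splits the prior as in cheap talk.

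The results have three limits. First, Theorem 2 concerns perturbed games. Its construction lets commitment types depart from their rules in a few initial periods, which can separate types that would otherwise remain confounded. The unperturbed game may have a smaller payoff set.

Second, we identify $\underline f$ explicitly only when the minmax and worst static Nash payoffs coincide. It plays no role when $\underline Q(\mu)\ge v^N$.

Third, Step 1 of Theorem 1 uses perfect observation of actions and a single rational type. With noisy records, one signal can move both beliefs and continuation values, and the player cannot choose its realization. We do not know the corresponding value, or whether LW's weighted average is then sometimes tight.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 3

Fix $\alpha$ and write $\phi_0=\phi(\alpha,s)$. Let $G(\tilde s)$ list the expected payoff of each pure action of each short-run player against $\tilde s$, with $\alpha_0$ held fixed in player 2's payoffs. The map $G$ is linear. Let $C$ be the closed convex cone of payoff lists under which $\alpha$ is optimal. Then $\alpha\in B(\tilde s)$ if and only if $G(\tilde s)\in C$.

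The set $\Gamma(\phi)=C-G(\Pi(\alpha,\phi))$ is closed and convex. Regularity says that $\Gamma(\phi_0)$ contains a ball of some radius $2\iota>0$ around zero. For $\phi$ near $\phi_0$, the Hausdorff distance between $\Gamma(\phi)$ and $\Gamma(\phi_0)$ is at most $\iota$. Comparing support functions shows that $\Gamma(\phi)$ contains the ball of radius $\iota$. In particular, (3) holds for every $\phi$ sufficiently near $\phi_0$.

Take a price vector $\psi$ for $(\alpha,s)$. If an action maximizes $u(\theta,a,\alpha_2)-\psi(a)$ at no $\theta$, lower its price until it first does. This changes no maximum. Let $\hat s(\theta)$ be uniform over the maximizers. Its marginal $\hat\phi$ has full support.

For small $t\in(0,\eta]$, put
$$s'=(1-t)s+t\hat s,\qquad s'_\omega=(1-t)s_\omega+t\hat s,\qquad\phi=(1-t)\phi_0+t\hat\phi.$$
The strategy $s'$ uses only maximizers, so (1) of the lemma holds.

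Let $\bar s$ be the average strategy in the original profile, and let
$$c=\frac{1-\nu}{\nu}\big(G(\bar s')-G(\bar s)\big).$$
For small $t$ we have $\|c\|\le\iota$. Hence some $s^f\in\Pi(\alpha,\phi)$ satisfies $G(s^f)+c\in C$. Then
$$G\big((1-\nu)\bar s'+\nu s^f\big)=(1-\nu)G(\bar s)+\nu\big(G(s^f)+c\big)\in C,$$
which proves (2). ∎

### A.2 Proof of Proposition 3

*The bound on $\overline f$.* Fix $\tilde s\in S$. Apply Theorem 1 to the prior with probability $r$ on $R$ and $1-r$ on a type playing $\tilde s$. Limit equilibrium payoffs are at least the lowest pooling payoff over beliefs with $q(R)\le r$. Let $r\to0$. By closedness,
$$\overline f\ge\min_{\alpha\in B(\tilde s)}W(\alpha,\phi(\alpha,\tilde s))\ge V(\tilde s).\tag{5}$$

*Generic conditions.* Now let signals be exogenous, and drop $\alpha$ from $\phi$ and $\Pi$. Put $G(s)=(u_2(s,b))_{b\in A_2}$. For nonempty $J\subset A_2$, let $C_J$ be the cone of vectors whose coordinates in $J$ are all maximal. For a face $F$ of $S$, let $Z_F$ be the space of directions parallel to $F$ that preserve the marginal. Almost every $u_2$ has the following two properties.

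- **(G1)** Let $F$ be a face of $S$ or one of the sets $\Pi(\phi(s_\omega))$. If $C_J-G(F)$ contains zero, it contains zero in its interior.
- **(G2)** If $F$ is a face with $\dim Z_F\ge|J|-1$, the $|J|-1$ payoff differences between one action in $J$ and the others are linearly independent on $Z_F$.

For (G1), adding constants to the payoffs of player 2's actions translates the convex set $C_J-G(F)$, whose boundary has measure zero. There are countably many pairs $(F,J)$, so Fubini's theorem applies. For (G2), each $u_2(\cdot,b)$ ranges over all linear functionals of $s$. A failure therefore lies in the zero set of one of finitely many nonzero polynomials.

*Regularity.* By (G1), every pooling profile at a belief other than $1_R$ is regular. Let $(\alpha,s)$ be credible. We show that regular credible profiles achieve a payoff no higher than $u(\alpha,s)$, up to an arbitrarily small error. The same argument works for "no lower."

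Let $J$ be the support of $\alpha$ and $P$ the set of optimal strategies in $\Pi(\phi(s))$. Suppose $\dim P<|J|-1$. Then there is a nonzero $d\in\mathbb R^J$, with coordinates summing to zero, such that $\sum_bd(b)u(b,\cdot)$ is constant on $P$.

Move $\alpha$ along $d$ or $-d$, choosing the direction that does not raise $u(\alpha,s)$. Stop when an action leaves $J$ or a new vertex of $\Pi(\phi(s))$ becomes optimal. The profile remains credible, and $|J|-\dim P$ falls. After finitely many such moves, $\dim P\ge|J|-1$.

Let $F$ be the smallest face of $S$ that contains $P$. Every signal-action pair used in $F$ is used by some member of $P$, and so is a maximizer for a price vector for $(\alpha,s)$. Every strategy in $F$ is therefore optimal for its marginal. It follows that $P=F\cap\Pi(\phi(s))$. Since $P$ meets the relative interior of $F$, we have $\dim Z_F=\dim P$.

Relative interiors commute with linear maps and sums of convex sets. By (G1), there is thus an $s'$ in the relative interior of $F$ against which the best responses are exactly $J$. For $t\in(0,1)$, the strategy $(1-t)s+ts'$ has both of these properties, and it forms a credible profile with $\alpha$.

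By (G2), small constants added to the payoffs of actions in $J$ can be offset by a small move in $Z_F$. Actions outside $J$ remain strictly worse. The profile is therefore regular, and its payoff tends to $u(\alpha,s)$ as $t\to0$. Hence the game is regular.

*The constant $\overline f$ does not bind.* Take any pooling profile $(\alpha,s)$, with average strategy $\bar s$. Choose $b$ in the support of $\alpha$ with $u(b,s)\ge u(\alpha,s)$. By (G1) with $F=S$ and $J=\{b\}$, the action $b$ is the unique best response to some strategy. By convexity, it is the unique best response to strategies arbitrarily close to $\bar s$.

Inequality (5) and the continuity of $W$ give
$$\overline f\ge W(b,\phi(\bar s))\ge u(b,s)\ge u(\alpha,s).$$
Since $\mu(R)>0$, the number $\overline Q(\mu)$ is at most the supremum of all pooling payoffs. Thus $\overline f\ge\overline Q(\mu)$. ∎
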